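# LOCAL MINIMA OF THE NEWTONIAN ENERGY IN MULTIPOINT SEARCH: SEPARATION AND EQUIDISTRIBUTION FOR BOUNDED CHARGES OF COMPACT SUPPORT

Claude

*Autonomous unpublished manuscript*

*We consider m search points that repel one another and are attracted by a charge built from the objective function. For a bounded measurable charge density of compact support in Rⁿ, n ≥ 2, every local minimum of the energy reproduces the charge with error O(m^{−1/n}) on smooth test functions and O(m^{−1/n} ln² m) in the Kantorovich metric. On a closed connected manifold, with the density also bounded away from zero, every local minimum attains the optimal order m^{−1/n} in the metric W∞. On a torus, under the same bounds, a random search that compares values of the energy reaches this accuracy from a uniform random start in O(m^{2+2/n}) steps on average.*

## 1. INTRODUCTION

Kaplinskii, Pesin, and Propoi [1, 2] proposed to guide the search for a minimum of a nonsmooth function by the Newtonian potential that the function generates. In [1] this potential, with its singularity at the search point, serves as a Liapunov function for leaving the nonperspective domain. The question behind this program is whether the Newtonian kernel removes false traps.

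For one search point it does so only in part. The point cannot rest at a strict extremum away from the charge, but it can settle in any well of the potential and miss the others. The randomized problem of [1], however, concerns a whole distribution. We represent this distribution by $m$ points, each carrying a Newtonian singularity, and ask where such a population can stop.

The resulting energy also occurs in Coulomb systems, in halftoning [3], and in statistics as the Coulomb discrepancy. It is not convex, and computations for energies of this kind indicate that the number of local minima grows exponentially with $m$ [4].

Much is known about its *global* minima. Separation, by an argument of Lieb, and local charge balance in Euclidean space are treated in [5, 6]. Equidistribution, separation, and transport estimates on manifolds are given in [7–9]. Greedy sequences, in which each new point is a global minimizer, are studied in [10]. For a continuum of particles, absence of false minima and convergence of the gradient flow are studied in [11, 12], and the particle dynamics is compared with this flow in [13]. We know of no earlier quantitative equidistribution theorem for *arbitrary local minima* at finite $m$.

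We prove such theorems, assuming no smoothness of the charge. The proofs rest on two observations. First, a random displacement of two close points lowers the energy on average, however small the displacement is. Second, once the points are separated, the balance of forces turns the potential into a subsolution of an elliptic equation that is imposed only where the gradient is large.

Comparison with paraboloids for equations of this type follows Caffarelli and Salazar [14]; see also [15]. The passage from a bounded field to a bounded transport follows Sodin and Tsirelson [16].

## 2. STATEMENT OF THE PROBLEM

Throughout, $n\ge2$ and $m\ge2$. Let $\omega_n$ be the area of the unit sphere in $R^n$, and put

$$g(r)=[(n-2)\omega_nr^{n-2}]^{-1}\quad(n>2),\qquad g(r)=-(2\pi)^{-1}\ln r\quad(n=2).$$

The search space $S$, with distance $d$, is one of the following:

- the space $R^n$, with the kernel $G(x,s)=g(|x-s|)$;
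- a smooth compact connected $n$-dimensional Riemannian manifold without boundary, with the Green function defined by $-\Delta_xG(x,s)=\delta_s-1/\operatorname{vol}S$ and $\int G(x,s)\,dx=0$.

The second case includes the torus $R^n/Z^n$, that is, search in a cube with a periodic kernel.

The objective function $f$ enters through a bounded measurable probability density $\nu$, called the charge. In the notation of [1], one may take $\nu$ proportional to $\max(c-f,0)\,p_U$, which is carried by the perspective domain $\{f\le c\}$. For bounded $f$ on a compact space one may take $\nu$ proportional to $e^{-f}$. The potential

$$\varphi(x)=\int_SG(x,s)\nu(s)\,ds$$

is of class $C^1$, but need not be twice differentiable.

To a configuration $x_1,\dots,x_m$ we assign the measure $\mu=m^{-1}\sum\delta_{x_i}$ and the energy

$$\Phi=\frac1{m^2}\sum_{i<j}G(x_i,x_j)-\frac1m\sum_i\varphi(x_i).\tag{1}$$

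Up to a constant, this is the electrostatic energy of $\mu-\nu$ with self-interactions omitted.

We call a configuration of distinct points **stable** if, for some $\delta>0$, no displacement of one or two of its points by less than $\delta$ lowers $\Phi$. Every local minimum of $\Phi$ is stable. None of our estimates depends on $\delta$.

We measure accuracy by the Kantorovich distance

$$W_1(\mu,\nu)=\sup\Big\{\int\psi\,d(\mu-\nu):\ \operatorname{Lip}\psi\le1\Big\}$$

and by the larger distance $W_\infty(\mu,\nu)$. The latter is the least $r$ for which $\nu$ can be transported onto $\mu$ with no mass moved farther than $r$.

## 3. STABLE CONFIGURATIONS AND THE CONDITION OF LEAVING A DOMAIN

**THEOREM 1.** Let:

1) $S=R^n$, $0\le\nu\le b$, and $\nu=0$ outside the unit ball;

2) the configuration $x_1,\dots,x_m$ be stable.

Then all the points lie in the closed unit ball, and

$$|x_i-x_j|\ge\Big(\frac{2(n-1)}{\omega_n\,b\,m}\Big)^{1/n},\qquad i\ne j,\tag{2}$$

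$$\Big|\int\psi\,d(\mu-\nu)\Big|\le Cm^{-1/n}\|\psi\|_{C^2(R^n)}\quad\text{for all }\psi\in C^2(R^n),\tag{3}$$

$$W_1(\mu,\nu)\le Cm^{-1/n}\ln^2m,\tag{4}$$

where $C$ depends only on $n$ and $b$.

The support of the charge may have any number of components and an arbitrary boundary. When the charge is bounded away from zero, the estimate becomes uniform in space and the logarithm disappears.

**THEOREM 2.** Let:

1) $S$ be a compact manifold as in Section 2, and $0<a\le\nu\le b$;

2) the configuration $x_1,\dots,x_m$ be stable.

Then $d(x_i,x_j)\ge m^{-1/n}/C$ for $i\ne j$, and

$$W_\infty(\mu,\nu)\le Cm^{-1/n},\qquad\Phi\le\min\Phi+Cm^{-2/n},\tag{5}$$

where $C$ depends only on $S$, $a$, and $b$.

**COROLLARY.** At every local minimum of $\sum_{i<j}\ln|x_i-x_j|^{-1}$ on the unit sphere of $R^3$, the value is within $Cm$ of the global minimum. Moreover, every spherical cap of relative area $\sigma$ contains $\sigma m$ of the points, with an error of at most $C\sqrt m$. The constant $C$ is absolute.

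We next define a search process on the torus, of the form used in [1]:

$$X^{N+1}=X^N+\alpha_NY^{N+1},\qquad N=0,1,\dots,\tag{6}$$

where $X^N$ is a configuration. At step $N$, an index $i$ and a unit vector $\theta$ are drawn uniformly and independently. Let $x_j$ be a point nearest to $x_i$, and let $e$ be the unit direction of a shortest segment between them; ties are broken by a fixed rule. Put $R=2ee^T-I$. Three moves are compared:

- no move;
- the shift of $x_i$ by $\alpha_N\theta$;
- the shift of $x_i$ by $\alpha_N\theta$ together with the shift of $x_j$ by $\alpha_NR\theta$.

The move giving the least value of $\Phi$ is made.

**THEOREM 3.** There exist $\gamma>0$ and $C$, depending only on $n,a,b$, with the following property. Let:

1) $S=R^n/Z^n$ and $0<a\le\nu\le b$;

2) $E\Phi(X^0)<\infty$;

3) the deterministic steps satisfy $0<\alpha_N\le\gamma m^{-1/n}$ and $\sum\alpha_N^2=\infty$.

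Let $D$ be the set of configurations violating at least one of the inequalities (5). Then the first time $\tau$ at which the process (6) is outside $D$ is almost surely finite, and

$$E\sum_{N<\tau}\alpha_N^2\le m^2\,\big[E\Phi(X^0)-\min\Phi\big].\tag{7}$$

In particular, $E\tau\le Cm^{2+2/n}$ if $\alpha_N=\gamma m^{-1/n}$ and the initial points are independent and uniform.

All proofs are collected in the Appendix.

## 4. DISCUSSION

The order $m^{-1/n}$ of the transport distances cannot be improved by any choice of $m$ points. Balls of radius $\varepsilon m^{-1/n}$ about them carry at most half of the charge when $\varepsilon$ is small, so $W_\infty\ge W_1\ge\varepsilon m^{-1/n}/2$. Thus, under the conditions of Theorem 2, the worst local minimum approximates $\nu$ as well as the best configuration, up to a constant factor.

Stability cannot be replaced by equilibrium. On the torus with $\nu=1$, take $m$ equally spaced points on a coordinate circle. All forces vanish by symmetry, yet $\mu$ does not approach $\nu$.

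The following example shows that (3) is sharp over the class of bounded charges. It also shows that the estimate for $W_\infty$ fails under the conditions of Theorem 1.

For large $m$, take points $z_1,\dots,z_m\in B(0,1/4)$ at mutual distances at least $4r$, where $r=c_nm^{-1/n}$. Let $\chi_i$ be the uniform probability density on $B(z_i,r)$, and let $\chi_0$ be that on a fixed ball inside $\{5/8<|x|<1\}$. Put $\eta=\varepsilon r$ and

$$\nu_0=\frac{1-\eta}m\sum_{i=1}^m\chi_i+\eta\chi_0.$$

By Newton's theorem, the gradient $F_i$ of $m\Phi$ in the $i$th point is $O(\eta)$ at this configuration. Choose a smooth function $\beta$, supported in the balls $B(z_i,r)$, such that $\beta=F_i\cdot(x-z_i)$ near $z_i$ and $|\Delta\beta|\le C\varepsilon$. For small fixed $\varepsilon$, the function $\nu=\nu_0-\Delta\beta$ is a probability density bounded in terms of $n$. For this charge all forces vanish.

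The diagonal blocks of the Hessian of $m\Phi$ are $(1-\eta)I/(nm|B_r|)+O(\eta\ln m)$. The off-diagonal part is at least $-I/(nm|B_{2r}|)$ as a quadratic form, because uniformly polarized balls $B(z_i,2r)$ have nonnegative total electrostatic energy. Hence the configuration is a strict local minimum. It leaves unoccupied a distant island of charge $\varepsilon c_nm^{-1/n}$.

For the error in the Corollary, the best earlier bound known to us is $O(m^{2/3})$. It is due to Wolff and concerns global minima; see [17]. The energy estimate does not reach the accuracy $O(\ln m)$ asked for in Smale's seventh problem [18].

Theorem 3 counts evaluations of $\Phi$. It does not address the cost of computing $\varphi$ from values of $f$.

## 5. CONCLUSION

For a bounded charge of compact support, a large population governed by the Newtonian energy has no stable configuration far from the charge, however irregular the charge is. On a compact manifold with a charge bounded away from zero, all stable configurations have the optimal order of accuracy. We have not determined whether the factor $\ln^2m$ in (4) can be removed.

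## APPENDIX

The letter $C$ denotes constants with the dependence allowed in the theorem being proved. Laplacians are understood as distributions. Put

$$h=\frac1m\sum_jG(\cdot,x_j)-\varphi,\qquad h_i=h-\frac1mG(\cdot,x_i).$$

Moving only $x_i$ to $y$ changes $m\Phi$ by $h_i(y)-h_i(x_i)$. Therefore $\nabla h_i(x_i)=0$ in a stable configuration. Since $-\Delta h=\mu-\nu$, every compactly supported Lipschitz function $\psi$ satisfies

$$\int\psi\,d(\mu-\nu)=\int\nabla\psi\cdot\nabla h.\tag{A.1}$$

On a manifold we use the standard form of the singularity of $G$ (see [19, Ch. 4]). For $n>2$, we have $G/g(d)\to1$ uniformly as $d=d(x,s)\to0$. For $n=2$, the difference $G-g(d)$ extends continuously to the diagonal. Dilation by $1/d$ and interior elliptic estimates then give, for $d\le r_0(S)$,

$$|\nabla_xG|\le Cd^{1-n},\qquad\|\nabla_x\nabla_sG\|_*\ge d^{-n}/C,\tag{A.2}$$

where $\|\cdot\|_*$ is the sum of the singular values. We decrease $r_0$ below when needed.

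**LEMMA 1.** If $\nu\le b$, a stable configuration satisfies (2) in $R^n$, and $d(x_i,x_j)\ge m^{-1/n}/C$ on a compact manifold.

**Proof.** In $R^n$, write $x_i-x_j=de$ with $|e|=1$, and put $R=2ee^T-I$. Shift $x_i$ by $\alpha\theta$ and $x_j$ by $\alpha R\theta$, where $\theta$ is uniform on the unit sphere. Each shifted point is uniform on a sphere of radius $\alpha$.

The function $U=m^{-1}\sum_{k\ne i,j}G(\cdot,x_k)-\varphi$ satisfies $\Delta U\le b$. Its mean over either sphere therefore exceeds its central value by at most $b\alpha^2/(2n)$.

The relative displacement of the two points is $2\alpha\theta_\perp$, where $\theta_\perp$ is the component of $\theta$ orthogonal to $e$. Their squared distance becomes $d^2+4\alpha^2|\theta_\perp|^2$. We have $E|\theta_\perp|^2=(n-1)/n$, and the derivative of $g(\sqrt t)$ is $-1/(2\omega_nt^{n/2})$. Hence the increment $\delta\Phi$ of the energy satisfies

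$$m\,E\,\delta\Phi\le\frac{\alpha^2}n\left[b-\frac{2(n-1)}{m\,\omega_n(d^2+4\alpha^2)^{n/2}}\right].\tag{A.3}$$

By stability the left side is nonnegative for small $\alpha$. Letting $\alpha\to0$ gives (2).

On a manifold, move the points to $y_i=\exp_{x_i}(\alpha\theta)$ and $y_j=\exp_{x_j}(\alpha R\theta)$, where $R$ is an isometry between the tangent spaces. With $H=\nabla_x\nabla_sG(x_i,x_j)$,

$$m\,\delta\Phi=[h_i(y_i)-h_i(x_i)]+[h_j(y_j)-h_j(x_j)]+\frac{\alpha^2}mH(\theta,R\theta)+O(\alpha^3).$$

Near $x_i$, the function $h_i$ is of class $C^1$ and $\Delta h_i\le b$. The volume density in normal coordinates is $1+O(\alpha^2)$ on the ball of radius $\alpha$. By the divergence theorem, each bracket has mean at most $b\alpha^2/(2n)+o(\alpha^2)$.

Using the singular value decomposition, choose $R$ so that $EH(\theta,R\theta)=-\|H\|_*/n$. Stability gives $\|H\|_*\le bm$, and (A.2) completes the proof. ∎

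**LEMMA 2.** Let $|\Delta w|\le A$ and $w\le w(y)$ in $B(y,2r)$, with $r\le r_0$ in the case of a manifold. Then $|\nabla w|\le CAr$ on the closed ball of radius $r$ about $y$.

**Proof.** Let $w_0$ solve $\Delta w_0=\Delta w$ in $B(y,2r)$ with zero boundary values. Then $|w_0|\le C'Ar^2$ and $|\nabla w_0|\le C'Ar$. The function $w(y)+C'Ar^2-(w-w_0)$ is harmonic, nonnegative, and at most $2C'Ar^2$ at $y$. Harnack's inequality and the interior gradient estimate give the result. ∎

**Removal of the singularities.** Put $\ell=\kappa m^{-1/n}$, where $\kappa=\kappa(S,b)$ is small. We require that $\ell$ not exceed $1$, the separation in Lemma 1, or, on a manifold, $r_0$. Call a configuration **balanced** if

$$d(x_i,x_j)\ge\ell\quad(i\ne j),\qquad|\nabla h_i(x_i)|\le\ell\quad\text{for all }i.$$

Every stable configuration is balanced.

Let $B_i$ be the closed ball of radius $\ell/4$ about $x_i$. Take smooth cutoffs $\zeta_i$ supported in $B_i$, equal to $1$ on $B(x_i,\ell/8)$, with $|\nabla^k\zeta_i|\le C\ell^{-k}$ for $k\le2$. For a balanced configuration define

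$$v=h-\frac1m\sum_i\zeta_i\,[G(\cdot,x_i)-g(\ell)].$$

Near $x_i$ we have $v=h_i+g(\ell)/m$. Where $\zeta_i$ varies, $|G-g(\ell)|\le C\ell^{2-n}$ and $|\nabla G|\le C\ell^{1-n}$. Since $m\ell^n=\kappa^n$, it follows that $v\in C^1$ and

$$|\Delta v|\le C,\qquad|\nabla v(x_i)|\le\ell,\qquad\Delta v=\nu\ \text{ outside }\bigcup B_i.\tag{A.4}$$

Also $v=h$ outside these balls, and integration of the singularity gives

$$\int_{B_i}|h-v|\le C\ell^2/m,\qquad\int_{B_i}|\nabla(h-v)|\le C\ell/m.\tag{A.5}$$

**Proof of Theorem 1.** Inequality (2) was proved in Lemma 1.

Suppose that $|x_i|>1$. The function $h_i$ is harmonic on the connected set $\{|x|>1\}\setminus\{x_j:j\ne i\}$ and has a local minimum at $x_i$. It is therefore constant there. This is impossible, because its total charge is $-1/m$. Thus all the points lie in the closed unit ball.

Consequently, $v$ is bounded, Lipschitz, and harmonic for $|x|\ge2$. It tends to zero at infinity and has zero mean on $|x|=2$. It attains its maximum $M$ at a point $x_0$ with $|x_0|\le2$.

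*Step 1: almost subharmonic majorants.* Let $\lambda$ be a large constant multiple of $\ell$, chosen below. We may assume $\lambda\le1/2$, since otherwise $m$ is bounded and (3), (4) are trivial.

For $\lambda\le s\le1$, define

$$K_s(z)=\begin{cases}\lambda|z|^2/(2s),&|z|\le s,\\[2pt] \lambda s/2+\lambda(|z|-s)+(|z|-s)^2/2,&|z|\ge s,\end{cases}$$

$$v_s(x)=\max_y\{v(y)-K_s(y-x)\}.$$

Direct differentiation gives $0\le D^2K_s\le I$ and $0\le-\partial_sK_s\le|\nabla K_s|$. We have $v\le v_s\le M$ and $v_s(x_0)=M$.

The function $v_s(x)$ is locally Lipschitz in $(x,s)$. At a point of differentiability, with maximizer $y$,

$$\nabla v_s(x)=\nabla K_s(y-x),\qquad0\le\partial_sv_s\le|\nabla v_s|.\tag{A.6}$$

We claim that

$$\Delta v_s\ge-n\lambda/s.\tag{A.7}$$

Fix $x$ and a maximizer $y$. If $|y-x|<s$, then $v_s$ is touched from below at $x$ by the function $x'\mapsto v(y)-\lambda|y-x'|^2/(2s)$.

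Let $|y-x|\ge s$, so that $|\nabla K_s(y-x)|\ge\lambda$. Suppose that some $x_i$ lies in $B(y,\ell)$. Lemma 2 applied to $v-K_s(\cdot-x)$, together with (A.4), gives $|\nabla K_s(x_i-x)|\le C\ell$. Hence $|\nabla K_s(y-x)|\le C_0\ell$, with $C_0$ independent of $\lambda$ and $s$. The choice $\lambda=2C_0\ell$ excludes this.

Thus $v$ is subharmonic near $y$, and $v_s$ is touched from below at $x$ by the locally subharmonic function $x'\mapsto v(x'+y-x)-K_s(y-x)$.

In both cases, $v_s+\lambda|\cdot|^2/(2s)$ satisfies the sub-mean value inequality on all sufficiently small spheres about $x$. This proves (A.7).

*Step 2: preliminary integral bounds.* Put $\rho(x)=\exp(-\sqrt{1+|x|^2})$ and $\|w\|=\int|w|\rho\,dx$. For a measure, $\|\cdot\|$ denotes total variation with the same weight.

By (A.7), the mean of $M-v_s\ge0$ over $B(x_0,r)$ is at most $\lambda r^2/(2s)$ for every $r$. Hence $\|M-v_s\|\le C\lambda/s$. Since $|\Delta\rho|\le C\rho$, inequality (A.7) also gives

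$$\|\Delta v_s\|\le\int(v_s-M)\Delta\rho+\frac{2n\lambda}s\int\rho\le\frac{C\lambda}s.\tag{A.8}$$

We shall use the interpolation inequality

$$\|\nabla w\|\le C\big(r^{-1}\|w\|+r\|\Delta w\|\big),\qquad0<r\le1.\tag{A.9}$$

To verify it, let $\beta_r$ be a standard radial mollifier supported in $B(0,r)$, and put $\Gamma_r=G(\cdot,0)-G(\cdot,0)*\beta_r$. By Newton's theorem $\Gamma_r$ is supported in the same ball, and

$$w=\beta_r*w-\Gamma_r*\Delta w.$$

Now use $\int|\nabla\beta_r|\le C/r$ and $\int|\nabla\Gamma_r|\le Cr$, and note that $\rho$ varies by a bounded factor on unit balls.

*Step 3: passage from scale $2s$ to scale $s$.* Put $A(s)=\sup_{s\le t\le1}\|\nabla v_t\|$. Taking $w=M-v_t$ and $r=1$ in (A.9) gives $A(s)\le C_1\lambda/s$.

Let $\lambda\le s\le1/2$, $s\le t\le2s$, and $w=v_{2s}-v_t$. By (A.6) and (A.8),

$$\|w\|\le sA(s),\qquad\|\Delta w\|\le C\lambda/s.$$

We may assume $A(s)>0$. Apply (A.9) with $r=s\sqrt{A(s)/(C_1\lambda)}\le1$ and take the supremum over $t$. This gives

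$$A(s)\le A(2s)+C\sqrt{\lambda A(s)}.$$

Since $A(2s)\le A(s)$, we obtain $\sqrt{A(s)}\le\sqrt{A(2s)}+C\sqrt\lambda$. Iteration, followed by (A.6), yields

$$A(s)\le C\lambda\ln^2\frac2s,\qquad\|M-v_\lambda\|\le\|M-v_1\|+\int_\lambda^1A(s)\,ds\le C\lambda.\tag{A.10}$$

*Step 4: return to $v$.* Observe that $K_\lambda(z)=|z|^2/2$. Let $y$ be a maximizer for $v_\lambda(x)$, and put $r=|y-x|$. Lemma 2 applied to $v-|\cdot-x|^2/2$ gives

$$|\nabla v(x)|\le Cr,\qquad v_\lambda(x)-v(x)\le Cr^2.$$

Here $r=|\nabla v_\lambda(x)|$ for almost every $x$, and $r^2\le2(M-v_\lambda(x))$. By (A.10),

$$\|\nabla v\|\le C\lambda\ln^2(2/\lambda),\qquad\|M-v\|\le C\lambda.\tag{A.11}$$

Multiplying a test function $\psi$ by a fixed cutoff, we may assume that it is supported in $B(0,2)$. By (A.1) and (A.5),

$$\Big|\int\psi\,d(\mu-\nu)-\int\nabla\psi\cdot\nabla v\Big|\le C\ell\operatorname{Lip}\psi.$$

For a 1-Lipschitz function, normalized by $\psi(0)=0$ before the cutoff, the first bound in (A.11) gives (4). For $\psi\in C^2$ the last integral equals $\int(M-v)\Delta\psi$, and the second bound gives (3). ∎

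**Proof of Theorem 2.** Separation was proved in Lemma 1. We prove (5) for every balanced configuration.

*Step 1: the field is uniformly small.* We show that

$$|\nabla v|\le C\ell\quad\text{on }S.\tag{A.12}$$

Take $r_0$ so small that $d(x,\cdot)^2$ is smooth on the closed ball of radius $4r_0$ about any $x$, with $|\Delta d(x,\cdot)^2|\le4n$ there. Put $M=\max v$ and $\eta=ar_0^2/(8n)$.

Fix $x$ with $v(x)>M-\eta$, and put $q=a\,d(x,\cdot)^2/(8n)$. Let $y$ maximize $w=v-q$ on the closed ball of radius $4r_0$ about $x$. Then $q(y)\le v(y)-v(x)<\eta$, so $d(x,y)<r_0$.

Outside the balls $B_i$ we have $\Delta w\ge a/2$, so $w$ has no local maximum there. Hence $y\in B_i$ for some $i$. Lemma 2 with $r=\ell$ and (A.4) give $|\nabla q(x_i)|\le C\ell$. Therefore $d(x,x_i)\le C\ell$, and $d(x,y)\le C\ell$.

A second application of Lemma 2, with $r=d(x,y)$, gives $|\nabla v(x)|=|\nabla w(x)|\le C_2\ell$.

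This bound holds throughout $\{v>M-\eta\}$. If $C_2\ell\operatorname{diam}S<\eta$, a shortest geodesic starting at a maximum point of $v$ cannot leave that set. The set is then all of $S$, and (A.12) follows. Otherwise $\ell$ is bounded below, and (A.12) follows from $|\Delta v|\le C$ by Green's representation formula.

*Step 2: transport.* Write $T^r$ for the closed $r$-neighborhood of a set $T$. Let $\psi$ be Lipschitz with $\nabla\psi=0$ almost everywhere outside $T$. At most $C\ell^{-n}\operatorname{vol}T^\ell$ of the disjoint balls $B_i$ meet $T$. Thus (A.1), (A.5), and (A.12) give

$$\Big|\int\psi\,d(\mu-\nu)\Big|\le C\ell\,\operatorname{Lip}\psi\cdot\operatorname{vol}T^\ell.\tag{A.13}$$

Let $r=L\ell$, where $L\ge1$ is a large constant. We may assume $r\le r_0$, since otherwise the bound for $W_\infty$ is trivial.

Take a maximal $r$-separated set $\{z_k\}$. Dividing the functions $\max(2r-d(\cdot,z_k),0)$ by their sum gives a partition of unity $\{\chi_k\}$. It has bounded overlap, and $\operatorname{Lip}\chi_k\le C/r$ and $\int\chi_k\nu\ge r^n/C$. These constants do not depend on $L$.

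For a nonempty subset $P$ of the configuration put

$$I=\{k:d(z_k,P)\le2r\},\qquad J=\{k\notin I:d(z_k,P)\le6r\},\qquad\psi=\sum_{k\in I}\chi_k.$$

Then $\psi=1$ on $P$, and $T=\{0<\psi<1\}$ is contained in $\bigcup_{k\in J}B(z_k,2r)$. For large $L$, inequality (A.13) gives

$$\mu(P)\le\int\psi\nu+C\ell\,|J|\,r^{n-1}\le\sum_{k\in I\cup J}\int\chi_k\nu\le\nu(P^{8r}).$$

By Strassen's theorem [20], if $\mu(F)\le\nu(F^t)$ for all closed sets $F$, then $W_\infty(\mu,\nu)\le t$. Hence $W_\infty\le8r$.

*Step 3: energy.* Expansion of the definitions gives

$$2\Phi+\int\varphi\nu=\frac1m\sum_ih_i(x_i)-\int h\nu=\int v\,d(\mu-\nu)-\frac{g(\ell)}m-\int(h-v)\nu.$$

The first integral on the right is $O(\ell^2)$ by (A.12) and (A.13). The last is $O(\ell^2)$ by (A.5). Thus the energies of any two balanced configurations differ by at most $C\ell^2$.

A global minimum exists by lower semicontinuity. It is stable and hence balanced. This proves the second inequality in (5). ∎

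**Proof of the Corollary.** Take $\nu=1/(4\pi)$. Then $\varphi=0$ and $G=-(2\pi)^{-1}\ln|x-s|+\text{const}$. The logarithmic energy differs from $2\pi m^2\Phi$ by a constant, so (5) gives the first assertion. A transport over distances at most $Cm^{-1/2}$ carries mass $O(m^{-1/2})$ across the boundary of a cap, which gives the second. ∎

**Proof of Theorem 3.** By the proof of Theorem 2, no configuration in $D$ is balanced if $C$ is large. Consider a configuration of distinct points that is not balanced, and write $\alpha=\alpha_N$. We take $\gamma\le\kappa/2$, so that $\alpha\le\ell/2$. We show that for at least one index $i$, the move made satisfies

$$m\,E_\theta\,\delta\Phi\le-\alpha^2.\tag{A.14}$$

Suppose first that some $x_i$ has its nearest neighbor at distance $d<\ell$. Near the diagonal, $G(x,s)-g(|x-s|)$ is a smooth function of $x-s$. The relative displacement in the two-point move has mean zero, so this smooth term adds at most $C_n\alpha^2$ to the right side of (A.3). The inequality $\Delta U\le b$ remains valid on the torus. Since $d^2+4\alpha^2\le2\ell^2$, the two-point move gives

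$$m\,E_\theta\,\delta\Phi\le\alpha^2\left[\frac bn+C_n-\frac{2(n-1)}{n\,\omega_n2^{n/2}\kappa^n}\right].$$

This implies (A.14) when $\kappa=\kappa(n,b)$ is chosen small enough.

Otherwise the points are $\ell$-separated and $|\nabla h_i(x_i)|>\ell$ for some $i$. Put $\xi=h_i(x_i+\alpha\theta)-h_i(x_i)$. Let $H$ be the harmonic function in $B(x_i,\alpha)$ with the same boundary values as $h_i$. Since $|\Delta h_i|\le b+1$ in this ball,

$$E\xi\le C\alpha^2,\qquad|\nabla H(x_i)-\nabla h_i(x_i)|\le C\alpha,\qquad E[\xi\theta]=\frac\alpha n\nabla H(x_i).$$

Therefore

$$E\min(\xi,0)=\tfrac12(E\xi-E|\xi|)\le C\alpha^2-\frac{\alpha\ell}{2n}.$$

For small $\gamma$, this again implies (A.14).

The required index is drawn with probability at least $1/m$, and no step raises $\Phi$. Hence

$$E[\Phi(X^{N+1})-\Phi(X^N)\mid X^N]\le-\alpha_N^2/m^2\qquad\text{for }X^N\in D.$$

This is a drift condition of the Nevel'son–Has'minskii type [21] used in [1], with Liapunov function $\Phi-\min\Phi$. Taking expectations and summing over $N$ gives (7). Since $\sum\alpha_N^2=\infty$, it follows that $\tau<\infty$ almost surely.

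For independent uniform initial points, $E\Phi(X^0)=0$. Also $\min\Phi\ge-C$, because $G$ is bounded below and $\varphi$ is bounded. The bound for $E\tau$ now follows from (7). ∎

## REFERENCES

1. A. I. Kaplinskii, A. M. Pesin, and A. I. Propoi, "Analysis of search methods of optimization based on potential theory. I. Nonlocal properties," *Autom. Remote Control*, **55**, No. 9, 1316–1323 (1994).
2. A. I. Kaplinskii and A. I. Propoi, "Nonlocal optimization methods that use potential theory," *Autom. Remote Control*, **54**, No. 7, 1077–1086 (1993).
3. C. Schmaltz, P. Gwosdek, A. Bruhn, and J. Weickert, "Electrostatic halftoning," *Comput. Graph. Forum*, **29** (2010).
4. M. Calef, W. Griffiths, and A. Schulz, "Estimating the number of stable configurations for the generalized Thomson problem," *J. Stat. Phys.*, **160** (2015).
5. S. Rota Nodari and S. Serfaty, "Renormalized energy equidistribution and local charge balance in 2D Coulomb systems," *Int. Math. Res. Not.* (2015).
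6. S. Armstrong and S. Serfaty, "Local laws and rigidity for Coulomb gases at any temperature," *Ann. Probab.*, **49** (2021).
7. C. Beltrán, N. Corral, and J. G. Criado del Rey, "Discrete and continuous Green energy on compact manifolds," *J. Approx. Theory*, **237** (2019).
8. J. G. Criado del Rey, "On the separation distance of minimal Green energy points on compact Riemannian manifolds," arXiv preprint (2019).
9. S. Steinerberger, "A Wasserstein inequality and minimal Green energy on compact manifolds," *J. Funct. Anal.*, **281** (2021).
10. D. Bilyk, L. Kryvonos, R. W. Matzke, and E. Saff, "Energy, polarization, and separation of greedy sequences for Riesz and Green kernels," arXiv:2604.14326 (2026).
11. S. Boufadène and F.-X. Vialard, "On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy," arXiv preprint (2023).
12. L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real, "Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies," arXiv:2603.01977 (2026).
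13. J. Lee and P. Ghosal, "Uniform-in-time and uniform-in-temperature particle approximations of Coulomb MMD flows," arXiv:2610.15950 (2026).
14. L. Caffarelli and J. Salazar, "Solutions of fully nonlinear elliptic equations with patches of zero gradient: existence, regularity and convexity of level curves," *Trans. Amer. Math. Soc.*, **354** (2002).
15. C. Imbert and L. Silvestre, "Estimates on elliptic equations that hold only where the gradient is large," *J. Eur. Math. Soc.*, **18** (2016).
16. M. Sodin and B. Tsirelson, "Uniformly spread measures and vector fields," *J. Math. Sci.*, **165** (2010).
17. J. Marzo and A. Mas, "Discrepancy of minimal Riesz energy points," *Constr. Approx.*, **54** (2021).
18. S. Smale, "Mathematical problems for the next century," *Math. Intelligencer*, **20**, No. 2 (1998).
19. T. Aubin, *Some Nonlinear Problems in Riemannian Geometry*, Springer, Berlin (1998).
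20. V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, **36** (1965).
21. M. B. Nevel'son and R. Z. Has'minskii, *Stochastic Approximation and Recurrent Estimation* [in Russian], Nauka, Moscow (1972).
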